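\documentclass[11pt]{article}
\usepackage{amsthm,amsmath}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\HCt}{{\rm HC}_n^{\rm thres}}

\begin{document}

\begin{center}
{\bf A SHORT PROOF THAT THE THRESHOLD HIGHER CRITICISM TEST
IS OPTIMAL IN A HETEROGENEOUS SETTING}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Chan (2023) found the detection boundary for sparse mixtures from an
exponential family when the local hypotheses have unequal sample sizes, and
proved that higher criticism (HC) attains it after maximization over a sample
size threshold. We give a short proof of both halves of this theorem.
Impossibility comes from one pointwise inequality, obtained by rescaling the
sample size in the definition of the boundary. Detection comes from one
application of the Neyman--Pearson lemma, which treats all sample sizes above
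the threshold together. The proof uses neither third moments of the likelihood
ratio nor empirical process theory, and it does not divide the parameter space
into regimes.
\end{abstract}

\section{Introduction}

The detection boundary for sparse Gaussian mixtures is due to Ingster (1997),
and Donoho and Jin (2004) proved that the higher criticism (HC) test statistic
attains it. General mixtures were treated by Cai and Wu (2014) and Kotekal
(2021), and count data by Arias-Castro and Wang (2015) and Donoho and Kipnis
(2022). Chan (2023) considered local hypotheses with random sample sizes of
order $\log n$. The main result there, Theorem 2, identifies the detection
boundary and shows that a thresholded version of HC attains it.

Most of Chan's proof is spent on impossibility. The log-likelihood ratio is
truncated at a level that depends on the sample size. The truncation
probability, the mean and the variance are then estimated under the
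alternative, using second and third moments and different changes of measure in
different regimes. The null behavior of the statistic is deduced from a strong
limit theorem of Cs\'aki (1977). Another route to impossibility is the general
theorem of Kotekal (2021), which extends the Hellinger distance calculation of
Cai and Wu (2014). To apply it one has to establish a large deviation principle
and a moment condition for the likelihood ratio, and then match the resulting
variational formula with Chan's. Neither of these two papers treats the
thresholded statistic.

In this paper we shorten the proof by means of two observations. The first is
that a point violating the constraint in Chan's variational formula becomes
feasible when its sample size is scaled down. This bounds the likelihood ratio
on the whole sample space, so that nothing has to be truncated and the
maximizer need not be located. The second is that a most powerful test cannot
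lose power when it is given more observations. A single tail estimate under the
null therefore controls every p-value that survives the thresholding. We also
replace Cs\'aki's theorem by two union bounds.

The other ingredients are known. The reduction to a Hellinger distance is that
of Cai and Wu (2014). Bounding HC from below by one count and Chebyshev's
inequality goes back to Donoho and Jin (2004), and we count at essentially the
same place as Chan (2023). Gao and Ma (2022) used the Neyman--Pearson lemma to
select the events on which an HC-type statistic is computed. We prove
everything that we need, apart from textbook inequalities, the Neyman--Pearson
lemma and the lower bound in Cram\'er's theorem.

\subsection{Layout}

Section 2 describes the model and states the theorem. Section 3 bounds the test
statistic under the global null, and Section 4 completes the proof. Section 5,
which the proof does not rely on, applies the same argument to equal sample
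sizes and to frequency tables.

\subsection{Notations}

The subscripts in $P_0$, $E_0$ and $P_1$ refer to the global null and the
global alternative. Under $P_\theta$ all responses have distribution
$F_\theta$. The sum of $k$ i.i.d.\ responses is denoted by $S_k$, the
cardinality of a set $A$ by $\#A$, and the smallest integer not less than $x$
by $\lceil x\rceil$. A maximum over an empty set is $-\infty$.

\section{The phase transition for unequal sample sizes}

Let $F_0$ be a nondegenerate distribution on the real line. Put
$\psi(s)=\log\int e^{sx}dF_0(x)$, $\Theta=\{s:\psi(s)<\infty\}$ and
$I(\nu)=\sup_{s\in\Theta}[s\nu-\psi(s)]\ge0$. Fix a nonzero $\theta\in\Theta$
and let
$$dF_\theta(x)=e^{\ell(x)}dF_0(x),\qquad \ell(x)=\theta x-\psi(\theta).$$
As in Chan (2023), the mean $\mu(\theta)$ of $F_\theta$ is finite. The
likelihood ratio of $k$ responses is $e^{k\ell(S_k/k)}$, and
\begin{equation}\label{ell}
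\ell(\nu)\le I(\nu)\mbox{ for all }\nu,\qquad
\ell(\mu(\theta))=I(\mu(\theta))>0,
\end{equation}
the last quantity being the Kullback--Leibler divergence of $F_\theta$ from
$F_0$.

Cram\'er's theorem states that
$k^{-1}\log P_0(S_k\ge k\nu)\to\inf_{s\ge0}[\psi(s)-s\nu]$ for every real
$\nu$, with no condition on $F_0$; see Cerf and Petit (2011). We use only the
consequence that, when $I(\nu)<\infty$,
\begin{equation}\label{cramer}
P_0(S_k\ge k\nu)\ge e^{-k[I(\nu)+o(1)]}\quad\mbox{as }k\to\infty.
\end{equation}

The sample sizes $K_{1n},\ldots,K_{nn}$ are i.i.d.\ positive integers, with the
same law under both hypotheses. Chan's conditions on this law involve a
constant $a_0>0$ and a function $J$.

\smallskip\noindent
(A1) $J$ vanishes on $[0,a_0]$.

\smallskip\noindent
(A2) On $[a_0,\infty)$ the derivative $J'$ is continuous, and increases
strictly from $J'(a_0)=0$ to $\infty$.

\smallskip\noindent
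(A3) $P(K_{1n}=k)=\alpha_{kn}n^{-J(k/\log n)}$, where
$\rho_n:=\sup_{k\ge a_0\log n}k^{-1}|\log\alpha_{kn}|\to0$.

\smallskip\noindent
In particular $J$ is nonnegative, continuous and convex on $[0,\infty)$.

Given the sample sizes, the $n$ samples $(X_{ij}:1\le j\le K_{in})$ are
independent. Each is an i.i.d.\ sample from $F_\theta$ with probability
$\epsilon_n$, and from $F_0$ otherwise. We test
\begin{equation}\label{test}
H_0:\epsilon_n=0\quad\mbox{against}\quad H_1:\epsilon_n=n^{-\beta},
\qquad 0<\beta<1.
\end{equation}
A statistic $T_n$ has risk $\inf_c[P_0(T_n\ge c)+P_1(T_n<c)]$. It is called
asymptotically powerful if the risk tends to 0, and asymptotically powerless if
the risk tends to 1.

For real $\nu$ and $a>0$ let
$$g(\nu,a)=aI(\nu)+J(a),\qquad
f_\theta(\nu,a)=a\ell(\nu)+\tfrac12[1-g(\nu,a)].$$
Call $(\nu,a)$ feasible if $g(\nu,a)\le1$. The phase transition curve is
\begin{equation}\label{bJ}
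b_J(\theta)=\sup\{f_\theta(\nu,a):(\nu,a)\mbox{ feasible}\}.
\end{equation}
For small $a$ the pair $(\mu(\theta),a)$ is feasible, and by (\ref{ell}) it has
$f_\theta=\frac12[1+aI(\mu(\theta))]$. Hence
\begin{equation}\label{half}
b_J(\theta)>\tfrac12.
\end{equation}

\subsection{Optimality of the threshold HC test statistic}

Let $Y_i=\sum_{j\le K_{in}}X_{ij}$, and let $V_1,\ldots,V_n$ be i.i.d.\
Uniform(0,1) and independent of the data. When $(K_{in},Y_i)=(k,y)$, the
upper-tail and two-sided p-values of the $i$th sample are
$$U_i=P_0(S_k>y)+V_iP_0(S_k=y),\qquad p_i=2\min(U_i,1-U_i).$$
For a sample from $F_0$, both are uniform conditionally on its size. Let
$A_k=\{i:K_{in}\ge k\}$ and $n_k=\#A_k$, and sort the p-values indexed by $A_k$
as $p_{(1)k}\le\cdots\le p_{(n_k)k}$. The threshold HC test statistic is
\begin{equation}\label{HC}
\HCt=\max_{k\ge1}\ \max_{1\le i\le n_k/2}\
\frac{i-n_kp_{(i)k}}{\sqrt{n_kp_{(i)k}(1-p_{(i)k})}}.
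\end{equation}

\begin{thm}[Chan 2023, Theorem 2]\label{main}
Assume {\rm (A1)--(A3)} in the testing problem {\rm (\ref{test})}. For
$\beta>b_J(\theta)$, every test statistic is asymptotically powerless. For
$\beta<b_J(\theta)$, the statistic $\HCt$ is asymptotically powerful.
\end{thm}

{\sc Remarks}. Chan restricts attention to $a_0I(\mu(\theta))\le1$. The proof
below does not need this restriction. It also does not require that
$2\theta\in\Theta$, or that the supremum in (\ref{bJ}) be attained at the mean
of a member of the exponential family.

\section{An upper bound for $\HCt$ under the global null}

The first union bound below is the one that Chan (2023, Section 5) applies to
the rank-adjustment test. The second uses the square-root form of the binomial
tail bound, which goes back to Okamoto (1959).

\begin{lem}\label{null}
Whatever the law of the sample sizes, $P_0(\HCt\ge2(\log n)^3)\to0$.
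\end{lem}

\begin{proof}
Put $u=\log n$. Condition on the sample sizes and label the samples in
decreasing order of size. The $p_j$ are then i.i.d.\ uniform, and each nonempty
$A_k$ has the form $\{1,\ldots,m\}$. For $1\le i\le m\le n$, let $x_{im}$ be
$m$ times the $i$th smallest of $p_1,\ldots,p_m$.

The probability that $jp_j<u^{-2}$ for some $j\le n$ is at most
$u^{-2}\sum_{j\le n}j^{-1}\to0$. Outside this event, $x_{im}\ge u^{-2}$ for all
$i$ and $m$.

If $B$ is binomial with mean $x\in(0,i)$, then Markov's inequality with
$z=\sqrt{i/x}$ and the bound $\log z\ge1-z^{-1}$ give
$$P(B\ge i)\le z^{-i}Ez^B\le e^{-i(1-1/z)+x(z-1)}=e^{-(\sqrt i-\sqrt x)^2}.$$
The event $\sqrt i>\sqrt{x_{im}}+u$ requires that $\sqrt i>u$ and that at least
$i$ of $p_1,\ldots,p_m$ lie below $(\sqrt i-u)^2/m$. Its probability is
therefore at most $e^{-u^2}$, and $n^2e^{-u^2}\to0$.

Hence, with probability tending to 1 uniformly in the sample sizes,
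$$\frac{i-x_{im}}{\sqrt{x_{im}}}\le2u+\frac{u^2}{\sqrt{x_{im}}}\le2u+u^3
\quad\mbox{for all }i\le m\le n.$$
A positive term in (\ref{HC}) has $p_{(i)k}<i/n_k\le\frac12$. On this event,
therefore, $\HCt\le\sqrt2(2u+u^3)$, which is less than $2u^3$ for large $n$.
\end{proof}

\section{Proof of Theorem \ref{main}}

Changing the sign of the responses, and replacing $V_i$ by $1-V_i$, preserves
the $p_i$ and the value of (\ref{bJ}). We therefore take $\theta>0$. Write
$b=b_J(\theta)$, $\epsilon=n^{-\beta}$, $K=K_{1n}$ and $Y=Y_1$. Condition (A3)
enters only through Lemma \ref{size}. The three lemmas of this section are
proved in Section 4.3.

\begin{lem}\label{size}
{\rm (a)} For each $a>0$, $P(K\ge a\log n)\ge n^{-J(a)+o(1)}$.

\noindent
{\rm (b)} For each $0<\gamma<1$, $En^{\gamma J(K/\log n)}\le n^{o(1)}$.
\end{lem}

\subsection{Asymptotically powerless}

We need a standard consequence of Chernoff's bound; compare Dembo and Zeitouni
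(1998, Section 5.1).

\begin{lem}\label{moment}
For all $k\ge1$ and $0<\gamma<1$,
$E_0e^{\gamma kI(S_k/k)}\le2/(1-\gamma)$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{main} for $\beta>b$]
Write $\beta=b+2\eta$ and $\gamma=1-\eta$. Since $\beta<1$, we have
$b<\gamma<1$. Take any $(\nu,a)$ with $g=g(\nu,a)<\infty$, and put
$h=a\ell(\nu)$.

If $g\le1$, then (\ref{bJ}) gives $2(h-b)\le g-1\le\gamma(g-1)$. If $g>1$, then
$J(a/g)\le J(a)/g$, because $J$ is convex and $J(0)=0$. Thus $(\nu,a/g)$ is
feasible, and $h/g\le f_\theta(\nu,a/g)\le b$. This gives
$h-b\le b(g-1)\le\gamma(g-1)$. In either case,
\begin{equation}\label{key}
\min\{h-\beta,\,2(h-\beta)\}\le\gamma(g-1)-2\eta=\gamma g-1-\eta.
\end{equation}

The likelihood ratio of $H_1$ to $H_0$ is a product $\Lambda$ of $n$
independent copies of $1+\epsilon(L-1)$, where $L=e^{K\ell(Y/K)}$. Let
$d=E_0(\sqrt{1+\epsilon(L-1)}-1)^2$. As $E_0L=1$, we have
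$E_0\sqrt\Lambda=(1-d/2)^n\ge1-nd/2$. By the Cauchy--Schwarz inequality, every
event $A$ satisfies
$$|P_1(A)-P_0(A)|\le\tfrac12E_0|\Lambda-1|
\le[E_0(\sqrt\Lambda-1)^2]^{1/2}\le\sqrt{nd}.$$
So every statistic has risk at least $1-\sqrt{nd}$, and it remains to show that
$nd\to0$.

For $z\ge-1$ we have $(\sqrt{1+z}-1)^2\le\min(|z|,z^2)$. Separating $L\le1$
from $L>1$ gives
$$d\le\epsilon^2+E_0\min\{\epsilon L,(\epsilon L)^2\}.$$
Apply (\ref{key}) at the random point $(\nu,a)=(Y/K,K/\log n)$. At this point
$\epsilon L=n^{h-\beta}$, and $g$ is almost surely finite by Lemma
\ref{moment}. Conditioning on $K$ and using Lemmas \ref{moment} and
\ref{size}(b), we obtain
\begin{align*}
nd&\le n^{1-2\beta}
+n^{-\eta}E_0\big[e^{\gamma KI(Y/K)}\,n^{\gamma J(K/\log n)}\big]\\
&\le n^{1-2\beta}+\tfrac2\eta\,n^{-\eta+o(1)}.
\end{align*}
This tends to 0, since $\beta>\frac12$ by (\ref{half}).
\end{proof}

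\subsection{Asymptotically powerful}

The next lemma turns a null tail probability at sample size $k$ into a bound on
the power at every sample size $j\ge k$.

\begin{lem}\label{NP}
If $0<t\le P_0(S_k\ge k\nu)$, then
$$P_\theta(p_1\le t\mid K=j)\ge\tfrac12te^{k\ell(\nu)}
\quad\mbox{for all }j\ge k.$$
\end{lem}

\begin{proof}[Proof of Theorem \ref{main} for $\beta<b$]
By (\ref{half}) there is a feasible pair $(\nu,a)$ with
$f_\theta(\nu,a)>\max(\beta,\frac12)$. Write $g=g(\nu,a)$ and $h=a\ell(\nu)$,
and define $\eta>0$ by
$$h+\tfrac12(1-g)=\beta+3\eta.$$
The left side exceeds $\frac12$, so $h>0$. By (\ref{ell}), $J(a)\le g-h<1$.
Take $n$ large and set
$$k=\lceil a\log n\rceil,\qquad t=n^{-aI(\nu)-\eta},\qquad
q=P_1(p_1\le t\mid K\ge k).$$
Lemma \ref{NP} applies because of (\ref{cramer}), and $e^{k\ell(\nu)}\ge n^h$.
Hence $q\ge(1-\epsilon)t+\frac12\epsilon tn^h$. Since $n^h\to\infty$, and
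since also $q\le t+\epsilon$,
\begin{equation}\label{q}
\tfrac14tn^{h-\beta}\le q-t\le\epsilon.
\end{equation}

By Lemma \ref{size}(a), the binomial variable $n_k$ has mean at least
$n^{1-J(a)+o(1)}\to\infty$. So $n_k\ge n^{1-J(a)-\eta}$ with probability
tending to 1. Condition on $n_k=m$, for any $m$ in this range. Then
$N=\#\{i\in A_k:p_i\le t\}$ is Binomial$(m,q)$, and its mean exceeds $mt$ by
$D=m(q-t)$. From (\ref{q}) and $\sqrt{mt}\ge n^{(1-g)/2-\eta}\ge n^{-\eta}$,
$$\frac D{\sqrt{mt}}\ge\tfrac14n^{h-\beta}\sqrt{mt}\ge\tfrac14n^{2\eta},
\qquad D\ge\tfrac14n^\eta.$$
The inequalities of Chebyshev and Markov now bound the conditional probability
that $N<mt+D/2$ or $N>m/2$ by
$$\frac{4(mt+D)}{D^2}+2q\le64n^{-4\eta}+16n^{-\eta}+2(t+\epsilon)\to0.$$
Outside these two events, $1\le N\le m/2$ and $p_{(N)k}\le t$. The term $i=N$
of (\ref{HC}) then gives
$$\HCt\ge\frac{N-mt}{\sqrt{mt}}\ge\tfrac18n^{2\eta}\ge2(\log n)^3.$$
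Together with Lemma \ref{null}, this shows that the risk tends to 0.
\end{proof}

\subsection{Proofs of Lemmas \ref{size}--\ref{NP}}

\begin{proof}[Proof of Lemma \ref{size}]
(a) Let $j=\lceil\max(a,a_0)\log n\rceil$. By (A1) and continuity,
$J(j/\log n)\to J(a)$. Hence (A3) gives
$P(K\ge a\log n)\ge P(K=j)=n^{-J(a)+o(1)}$.

(b) By (A2) there is $C>a_0$ such that $J(a)\ge a$ for all $a\ge C$. Split the
expectation at $K=a_0\log n$ and $K=C\log n$. By (A1) on the first range and
(A3) on the other two,
\[
En^{\gamma J(K/\log n)}\le1+(C\log n)n^{C\rho_n}
+\sum_{k\ge1}e^{-(1-\gamma-\rho_n)k}=n^{o(1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{moment}]
Let $x\ge0$. The event $\{kI(S_k/k)>x\}$ is the union over nonzero $s\in\Theta$
of the events $\{sS_k-k\psi(s)>x\}$. Each has $P_0$-probability at most
$e^{-x}$, by Markov's inequality. Those with $s>0$ have the form $\{S_k>c_s\}$,
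so they are nested, and their union also has probability at most $e^{-x}$. The
same holds for $s<0$. Therefore
\[
E_0e^{\gamma kI(S_k/k)}\le1+\int_0^\infty\gamma e^{\gamma x}\cdot2e^{-x}dx
\le\frac2{1-\gamma}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{NP}]
Given $j\ge k$ responses, consider the following test of $F_0$ against
$F_\theta$. It discards all but the first $k$ responses. If $S_k\ge k\nu$ it
rejects with probability $t/[2P_0(S_k\ge k\nu)]$, and otherwise it accepts.
Its size is $t/2$. The likelihood ratio of the first $k$ responses is at least
$e^{k\ell(\nu)}$ whenever it rejects, so its power is at least
$\frac12te^{k\ell(\nu)}$.

The likelihood ratio of all $j$ responses is a nondecreasing function of their
sum. By the Neyman--Pearson lemma, the test that rejects when $U_1\le t/2$ is
most powerful at size $t/2$, so its power obeys the same bound. Finally,
$U_1\le t/2$ implies $p_1\le t$.
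\end{proof}

\section{Equal sample sizes and frequency tables}

{\sc Example 1}. The argument also yields the homogeneous result, Theorem 1 of
Chan (2023). Suppose that all sample sizes equal $k_n$, with
$k_n/\log n\to c>0$. Then $\HCt$ is the ordinary HC test statistic. Let $J_c$
be 0 on $[0,c]$ and $\infty$ on $(c,\infty)$, and put $b_c=b_{J_c}(\theta)$.

Section 4 uses only that $J$ is convex and vanishes near 0, together with Lemma
\ref{size}(b) for impossibility and Lemma \ref{size}(a) for detection. Here
part (b) holds with $J=J_{c'}$ for each $c'>c$, and part (a) holds with
$J=J_{c'}$ for each $c'<c$. By (\ref{ell}), $b_c\le1$. Rescaling $a$ shows
that
$$b_c-\tfrac12\le b_{c'}-\tfrac12\le\tfrac{c'}c(b_c-\tfrac12)
\quad\mbox{for }0<c<c'.$$
So $b_c$ is continuous in $c$. It follows that $b_c$ is the detection boundary
and that HC attains it.

To evaluate $b_c$, let $1\le s\le2$ with $s\theta\in\Theta$. Since
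$I(\nu)\ge s\theta\nu-\psi(s\theta)$ and $\psi(s\theta)\ge s\psi(\theta)$,
every feasible pair satisfies
$$sf_\theta(\nu,a)\le sa\ell(\nu)+1-aI(\nu)
\le1+c[\psi(s\theta)-s\psi(\theta)].$$
Equality holds at $(\mu(s\theta),c)$ if $s=2$ and $cI(\mu(2\theta))\le1$, and
also if $cI(\mu(s\theta))=1$. These two cases give
$b_c=\frac12\{1+c[\psi(2\theta)-2\psi(\theta)]\}$ and
$b_c=c[\theta\mu(s\theta)-\psi(\theta)]$, which are the branches of Chan's
curve.

\medskip
{\sc Example 2}. Chan (2023, Example 5) models the low-count frequency tables
of Donoho and Kipnis (2022) by $F_0={\rm Bernoulli}(\frac12)$,
$J(a)=a\log(a/a_0)-a+a_0$ for $a\ge a_0$, and an alternative concentrated at
one endpoint. By symmetry we take this endpoint to be 1, which corresponds to
$\theta=\infty$.

Set $\mu(\theta)=1$, $\ell(1)=\log2$, and $\ell(\nu)=-\infty$ for $\nu\ne1$.
Then (\ref{ell}) holds, and the likelihood ratio is still $e^{k\ell(S_k/k)}$,
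a nondecreasing function of $S_k\in\{0,\ldots,k\}$. Nothing else about $\ell$
was used, so Theorem \ref{main} holds in this case too. The boundary is the
supremum of $\frac12[1+a\log2-J(a)]$ subject to $a\log2+J(a)\le1$. For
$a_0\le(4\log2-1)^{-1}$ it is attained at $a=2a_0$ and equals
$\frac12+\frac12a_0$. In the same range, the boundary of HC without
thresholding, found by Donoho and Kipnis, is $\frac12+(\sqrt2-1)a_0$.

\end{document}
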